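# Matrix GARCH Model: Tail Index and Rank-One Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix GARCH model updates its overall volatility with all $mn$ squared entries of the observed matrix, which suggests that a large cross-section should produce light tails. We examine this for finite-variance models with regular, orthogonally invariant innovations, such as matrix normal and matrix $t$ innovations. The tails are never of heavier order than those of the univariate GARCH(1,1) model with the same trace parameters, and we give a necessary and sufficient condition for the two orders to agree. They agree in every dimension when the ARCH and GARCH matrices are nonzero scalar matrices. Extreme observations are then asymptotically of rank one, and every nonzero portfolio has a Pareto tail with the univariate index. For diagonal matrices, we give sufficient conditions for agreement and for its failure, and show that both occur. For almost all unrestricted matrices, strictly more moments are finite. As an application, the three designs originally used to assess estimation of the model have infinite fifth moments.

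**Keywords:** diversification; implicit renewal theory; matrix GARCH model; regular variation; tail index.

## 1 Introduction

Financial returns are often classified in two ways, for example by sector and by market. To model the volatility of such an $m\times n$ series $X_t$, Yu et al. (2023) propose the matrix GARCH model. Two trace-normalized BEKK recursions determine the shapes of its row and column covariances, and its overall level follows $y_{t+1}=w+\alpha\|X_t\|^2+\beta y_t$. In the arXiv version, to which we refer throughout, the theory of the quasi maximum likelihood estimator (QMLE) assumes more than eight moments for consistency and more than twelve for asymptotic normality. To our knowledge, it has not been determined which moments the model has.

The form of $y_t$ raises a specific question: *does the cross-section diversify tail risk?* The shock $\|X_t\|^2/y_t$ is a weighted average of $mn$ squared innovations. With equal weights and Gaussian innovations, any given moment would be finite for large $mn$, provided that $\alpha+\beta<1$. However, the weights are themselves driven by the observations.

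Following Kesten (1973) and Goldie (1991), GARCH tails are usually obtained from affine recursions with independent coefficients. See Mikosch and Stărică (2000) for the univariate model and Stărică (1999) for constant conditional correlations. BEKK-ARCH models are treated by Pedersen and Wintenberger (2018), Matsui and Pedersen (2022), and Mentemeier and Wintenberger (2022). Roitershtein (2007) and Collamore (2009) allow Markov-dependent coefficients under recurrence conditions, and Dyszewski and Mika (2025) study chains that inherit heavy tails from their innovations. These results do not answer our question, because the weights here depend nonlinearly on past levels and can degenerate as the level grows. The recent tensor model of Gong and Jiang (2026) is a restricted BEKK model and has no trace recursion.

In this paper, under the assumptions of Section 2, we first prove that $x^\kappa P(y_t>x)$ converges, where $\kappa$ is the univariate tail index, and we characterize when the limit is positive. Next, we show that it is positive in every dimension for nonzero scalar coefficient matrices. An extreme episode then looks like a univariate GARCH episode multiplied by one random matrix of rank one. Intuitively, a high level is most easily reached through repeated shocks in the currently dominant direction, and the BEKK recursions reinforce that direction. The probability cost of this concentration is paid only once, so it changes the tail constant but not the exponent. Finally, we study how far the phenomenon extends to diagonal and unrestricted matrices.

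The rest of the paper proceeds as follows. Section 2 gives the model and assumptions, and Section 3 the general tail asymptotics. Section 4 treats scalar coefficients, and Section 5 diagonal and unrestricted ones. Examples and conclusions are in Sections 6 and 7. The theorems are proved in the supplementary materials at the end.

Throughout, $\|\cdot\|$ is the Frobenius norm, $\rho(\cdot)$ is the spectral radius, and $e_i$ is the $i$th coordinate vector. The letters $c$ and $C$ denote positive constants that may depend on the model but not on its state.

## 2 Matrix GARCH Model

Let $Z_t$ be i.i.d. copies of an $m\times n$ random matrix $Z$. The model is
$$
X_t=\sqrt{y_t}\,\bar U_t^{1/2}Z_tV_t^{1/2},\qquad \bar U_t=\frac{S_{1,t}}{\operatorname{tr}S_{1,t}},\qquad V_t=\frac{S_{2,t}}{\operatorname{tr}S_{2,t}},
$$
where
$$
\begin{aligned}
S_{1,t+1}&=A_0A_0'+A_1X_tX_t'A_1'+A_2S_{1,t}A_2',\\
S_{2,t+1}&=B_0B_0'+B_1X_t'X_tB_1'+B_2S_{2,t}B_2',\\
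y_{t+1}&=w+M_ty_t,\qquad M_t=\beta+\alpha\|X_t\|^2/y_t .
\end{aligned}
$$
Put $\xi=Z_{11}$, $N=\beta+\alpha\xi^2$, and $\varphi(k)=EN^k$. The following assumptions are in force throughout.

**Assumption 2.1.** $Z$ has an everywhere positive density, and $O_1ZO_2$ has the law of $Z$ for all orthogonal $O_1,O_2$. Moreover, $E\xi^2=1$ and $E|\xi|^{-\epsilon}<\infty$ for some $\epsilon>0$.

**Assumption 2.2.** (i) $w,\alpha,\beta>0$ and $\alpha+\beta<1$. (ii) $A_0$ and $B_0$ are invertible, and $\rho(A_2),\rho(B_2)<1$. (iii) $1<\varphi(k_0)<\infty$ for some $k_0>1$.

The standard matrix normal and standardized matrix $t$ laws satisfy Assumptions 2.1 and 2.2(iii). By convexity, there is a unique $\kappa\in(1,k_0)$ with
$$
E(\beta+\alpha\xi^2)^\kappa=1,
$$
and $\mu:=\varphi'(\kappa)>0$. The univariate GARCH(1,1) process with parameters $(w,\alpha,\beta)$ and innovation $\xi$ has tail index $2\kappa$.

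The state $s_t=(y_t,S_{1,t},S_{2,t})$ is a Feller chain on $\{y\ge w,\ S_1\succeq A_0A_0',\ S_2\succeq B_0B_0'\}$. We write $E_s$ for expectation given $s_0=s$. Since $E_s\|X_t\|^2=E_sy_t$, the first moments of $s_t$ stay bounded, so the Krylov–Bogoliubov theorem gives a stationary law. Below, $P$ and $E$ refer to any stationary version of this chain. Uniqueness is not needed.

## 3 Tail Asymptotics

Let $u_t$ and $v_t$ be leading unit eigenvectors of $\bar U_t$ and $V_t$, chosen measurably from $s_t$. Define
$$
\Delta_t=1-\lambda_{\max}(\bar U_t)\lambda_{\max}(V_t),\qquad \xi_t=u_t'Z_tv_t,\qquad N_t=\beta+\alpha\xi_t^2 .
$$
Thus $\Delta_t$ is the share of conditional variance outside the first principal component. By orthogonal invariance, $\xi_t$ has the law of $\xi$ and is independent of $s_t$ and the past.

Set $\Pi_t=M_0\cdots M_{t-1}$ and $r(s)=E_sM_0^\kappa$. Lemma 1 below shows that $r\le1$, so the decreasing limit
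$$
h(s)=\lim_{t\to\infty}E_s\Pi_t^\kappa\in[0,1]
$$
exists. Let $\widetilde P$ be the law of the chain that starts from the stationary law and has its transitions reweighted by $M_t^\kappa/r(s_t)$.

**Theorem 1.** *Suppose that Assumptions 2.1–2.2 hold.*

*(i) $Ey_0^k<\infty$ for $0<k<\kappa$, and $E(y_0^\kappa\Delta_0)<\infty$.*

*(ii) Let $\sigma_0^2=y_0$ and $\sigma_{t+1}^2=w+N_t\sigma_t^2$. For every $t\ge0$,*
$$
E\|X_t-\sigma_t\xi_tu_tv_t'\|^{2\kappa}<\infty .
$$

*(iii) As $x\to\infty$,*
$$
x^\kappa P(y_0>x)\to C_*:=\frac{E[\{y_0^\kappa-(y_0-w)^\kappa\}h(s_0)]}{\kappa\mu}<\infty,
$$
*and $x^{2\kappa}P(\|X_0\|>x)\to C_*E|\xi|^{2\kappa}$.*

*(iv) $C_*>0$ if and only if $\widetilde P(\sum_{t\ge0}\Delta_t<\infty)>0$.*

For $m=n=1$, we have $h=1$, and $C_*$ is Goldie's constant. In general, we say that the model *collapses* if $C_*>0$. By (ii) and (iii), a collapsing model has the univariate tail index. Moreover, given $\|X_0\|>x$, the distance from $X_0/\|X_0\|$ to the rank-one matrices tends to zero in probability.

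## 4 Scalar Coefficient Matrices

Our main result shows that scalar models always collapse.

**Theorem 2.** *Suppose that Assumptions 2.1–2.2 hold and that $A_1,A_2,B_1,B_2$ are nonzero multiples of identity matrices. Then $C_*>0$ for all $m$ and $n$. There is a random matrix $\Theta$, whose support is the set of all rank-one matrices of norm one, with the following properties.*

*(i) For each $J$, conditionally on $y_0>x$ and as $x\to\infty$,*
$$
x^{-1/2}(X_t)_{0\le t\le J}\ \xrightarrow{d}\ \big(\sqrt{YN_0\cdots N_{t-1}}\ \xi_t\,\Theta\big)_{0\le t\le J}.
$$
*Here $Y$, $\Theta$ and $\{\xi_t\}$ are independent, and $P(Y>z)=z^{-\kappa}$ for $z\ge1$.*

*(ii) For every nonzero $m\times n$ matrix $B$,*
$$
x^{2\kappa}P\{|\operatorname{tr}(B'X_0)|>x\}\to C_*\,E|\xi|^{2\kappa}\,E|\operatorname{tr}(B'\Theta)|^{2\kappa}>0 .
$$

The four scalars can be arbitrarily small and need not be related to $(\alpha,\beta)$. In a scalar BEKK model with spherical innovations, each portfolio is itself a univariate GARCH process, so its index is immediate. That reduction is unavailable here: the variance of one entry is updated using its whole row, its whole column, and $\|X_t\|^2$.

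## 5 Diagonal and Unrestricted Coefficient Matrices

Let $A_1=\operatorname{diag}(a_i)$ and $A_2=\operatorname{diag}(b_i)$ be invertible. Write $\widehat E(\cdot)=E(N^\kappa\,\cdot)$, and let $\pi_i$ be the law of
$$
\sum_{t\ge0}\frac{a_i^2b_i^{2t}\xi_t^2}{N_0\cdots N_t}\tag{1}
$$
when the $\xi_t$ are i.i.d. under this tilted law. The series has finite mean, because $\xi^2/N\le1/\alpha$ and $\widehat EN^{-1}=\varphi(\kappa-1)\le1$. Iteration shows that $\pi_i$ is the unique invariant law on $[0,\infty)$ of the map $\gamma\mapsto(a_i^2\xi^2+b_i^2\gamma)/N$ under $\widehat E$.

For $|\tau|\le1$, put $\eta_\tau=\tau Z_{11}+\sqrt{1-\tau^2}\,Z_{21}$. For $j\ne i$, define
$$
g_{ij}(\gamma,\tau)=\widehat E\log\frac{a_j^2\eta_\tau^2+b_j^2\gamma}{a_i^2\xi^2+b_i^2\gamma},
$$
$$
\overline\lambda_{ij}=\int g_{ij}(\gamma,1)\,\pi_i(d\gamma),\qquad
\underline\lambda_{ij}=\int\min_{|\tau|\le1}g_{ij}(\gamma,\tau)\,\pi_i(d\gamma),
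$$
and set $\underline\lambda_{ii}=0$. These numbers serve as upper and lower growth rates for the variance share of row $j$ during an extreme episode dominated by row $i$.

Call row $i$ *leading* if every $j\ne i$ satisfies either $(a_j,b_j)=(a_i,b_i)$ or $\overline\lambda_{ij}<0$. Leading columns are defined in the same way from $B_1$, $B_2$ and $Z'$.

**Theorem 3.** *Suppose that Assumptions 2.1–2.2 hold and that $A_1,A_2$ are invertible diagonal matrices.*

*(i) If $B_1,B_2$ are also invertible and diagonal, and there are a leading row and a leading column, then $C_*>0$.*

*(ii) If the ratios $b_i/a_i$ are distinct and there are weights $\theta_j\ge0$ with $\sum_j\theta_j\underline\lambda_{ij}>0$ for every $i$, then $C_*=0$.*

These conditions adapt the invasion criteria of population dynamics (Hofbauer, 1981; Benaïm and Schreiber, 2019) to the tilted law. If the diagonal entries are positive, a row with both the largest $a_i$ and the largest $b_i$ is leading.

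Unrestricted matrices generically prevent collapse.

**Theorem 4.** *Suppose that Assumptions 2.1–2.2 hold, $m\ge2$, $A_1$ is invertible, and $A_1^{-1}A_2$ and $A_2A_1^{-1}$ have no common real eigenvector. Then $E\|X_0\|^{2k}<\infty$ for some $k>\kappa$.*

The eigenvector condition holds for almost every $(A_1,A_2)$. Indeed, almost every $D=A_1^{-1}A_2$ has finitely many eigenlines. For fixed $D$, the matrices $A_1$ that map one of these lines into one of them form a null set. By transposition, Theorem 4 also applies to $(B_1,B_2)$.

## 6 Examples

### 6.1 The original simulation designs

In their Section 6.1, Yu et al. (2023) take $(\alpha,\beta)=(0.3,0.6)$, $A_1=B_1=0.3I_3$, and $A_2=B_2=0.6I_3$. Theorem 2 applies, with $\varphi(1)=0.9$ and $\varphi(2)=0.72+0.09E\xi^4$.

For normal innovations, $\varphi(2)=0.99$, and convexity of $\log\varphi$ gives $4<2\kappa<4.22$. For matrix $t$ innovations with $\nu=15$ or $25$ degrees of freedom, $\varphi(2)=0.99+0.54/(\nu-4)>1$, so $2\kappa<4$.

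Hence every entry has an infinite fifth moment in all three designs, and the moment assumptions of their QMLE theorems fail. Enlarging the matrices would not restore those assumptions. This does not imply that the QMLE itself fails.

### 6.2 Nearly scalar diagonal models

Let $a_j^2=a^2e^{\epsilon c_j}$ and $b_j^2=b^2e^{\epsilon d_j}$, where $a\ne0$ and $0<|b|<1$. The ratio in $g_{ij}(\gamma,1)$ equals
$$
(1-\Lambda)e^{\epsilon(c_j-c_i)}+\Lambda e^{\epsilon(d_j-d_i)},\qquad \Lambda=\frac{b_i^2\gamma}{a_i^2\xi^2+b_i^2\gamma}\in[0,1].
$$
By (1), as $\epsilon\downarrow0$, the mean of $\Lambda$ tends to a number $\vartheta$ that does not depend on $i$. Therefore
$$
\overline\lambda_{ij}/\epsilon\to(1-\vartheta)(c_j-c_i)+\vartheta(d_j-d_i).
$$
A unique maximizer of $(1-\vartheta)c_i+\vartheta d_i$ is thus leading for small $\epsilon$. The same holds for columns, so collapse survives small diagonal perturbations in almost every direction.

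### 6.3 A diagonal model without collapse

Take normal innovations and $m=2$. Impose $(\alpha+\beta)^2+2\alpha^2=1$, so that $\kappa=2$, and let $\alpha\downarrow0$. Then $N^\kappa\to1$ in $L^2$, so $g_{ij}$ converges uniformly to its untilted version, which does not depend on $\tau$. By (1), $\pi_i$ converges to the law of $\Gamma_i=a_i^2\sum_tb_i^{2t}\xi_t^2$ with standard normal $\xi_t$. Since $a_i^2\xi^2+b_i^2\Gamma_i$ has the law of $\Gamma_i$ for an independent $\xi$,
$$
\underline\lambda_{ij}\to E\log(b_j^2+a_j^2\xi^2/\Gamma_i).
$$

Choose $a_1^2=4c$, $a_2^2=c\delta$, and $b_2^2=1-\delta$. Then $E\Gamma_2=c$, and Jensen's inequality shows that the limit of $\underline\lambda_{21}$ is at least $\log4+E\log\xi^2>0.11$. As $b_1\to0$, the limit of $\underline\lambda_{12}$ tends to $E\log\{1-\delta+\delta\xi^2/(4\xi_0^2)\}$. This is positive for small $\delta$, because its right derivative at zero is $+\infty$. Choosing $\delta$, then $b_1$, and then $\alpha$ small, we obtain $C_*=0$ from Theorem 3(ii).

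## 7 Concluding Remarks

Under our assumptions, the averaging in the trace recursion does not improve the tail index of scalar models, or of diagonal models with a leading row and column. It does improve the index for generic unrestricted matrices.

Several questions remain. The two conditions in Theorem 3 do not exhaust the diagonal models, and we do not identify the index when $C_*=0$. We also do not quantify how $C_*$ depends on $(m,n)$, so the limiting regime may begin only at very high thresholds in large systems.

## Supplementary Materials: Proofs

Write $S_t=S_{1,t}$, $\Omega=A_0A_0'$, $\gamma_t=\operatorname{tr}S_t/y_t$, and $D_k(y)=y^k-(y-w)^k$. Then $y_1^k=M_0^ky_0^k+D_k(y_1)$, and $D_k(y)\le Cy^{\kappa-1}$ for $1\le k\le\kappa$. All entries of $Z$ have the same law, so $E\|Z\|^{2k_0}<\infty$. For a function $f$ of the state, $f_t$ means $f(s_t)$.

### S.1 Preliminary lemmas

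**Lemma 1.** *For every initial state $s$,*
$$
\|X_0-\sqrt{y_0}\,\xi_0u_0v_0'\|^2\le y_0\Delta_0\|Z_0\|^2,\qquad |M_0-N_0|\le\alpha\Delta_0\|Z_0\|^2.\tag{2}
$$
*Moreover, $E_sM_0^k\le\varphi(k)$ for $1\le k\le k_0$, and*
$$
c\Delta_0\le1-r(s)\le E_s|M_0^\kappa-N_0^\kappa|\le C\Delta_0 .
$$

*Proof.* In the eigenbases of $\bar U_0$ and $V_0$, the matrix $X_0/\sqrt{y_0}$ has entries $\sqrt{p_{ij}}\,Z_{ij}$, where $Z$ is the rotated innovation. Here $(p_{ij})$ is a probability vector with largest entry $p_{11}=1-\Delta_0$. This gives (2), and the mean value theorem gives the last upper bound.

The function $J_k(p)=E(\beta+\alpha\sum p_{ij}Z_{ij}^2)^k$ is convex on the simplex and equals $\varphi(k)$ at each vertex. Hence $J_k\le\varphi(k)$.

Suppose that $d=mn\ge2$; otherwise the remaining claim is trivial. The $Z_{ij}^2$ are almost surely distinct and $\kappa>1$, so $J_\kappa<1$ away from the vertices. Thus $J_\kappa\le1-c$ on the compact slice $\{p_{11}=1/d\}$. Our vector $p$ is a convex combination of the vertex $(1,1)$ and a point of this slice, with weight $\Delta_0/(1-1/d)$ on the latter. Therefore $r(s)\le1-c\Delta_0$. ∎

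We record one consequence of (2). Let $A_1$ be invertible, and let the initial state vary so that $y_0\to\infty$, $\Delta_0\to0$, and $(\gamma_0,\bar U_0)\to(\gamma,uu')$ with $\gamma<\infty$. Then
$$
(M_0,\gamma_1,\bar U_1)\xrightarrow{d}\Big(N,\frac{\operatorname{tr}T}{N},\frac{T}{\operatorname{tr}T}\Big),\qquad T=\xi^2A_1uu'A_1'+\gamma A_2uu'A_2'.\tag{3}
$$

**Lemma 2.** *(a) $Ey_0^k<\infty$ for $0<k<\kappa$.*

*(b) If finite nonnegative functions satisfy $E_sG_t\le G(s)-g(s)+b(s)$ for a fixed $t$ and all $s$, then $Eg_0\le Eb_0$.*

*(c) If $0\le H\le1$, $d\ge0$, and $E_s(M_0^\kappa H_1)\le H(s)-d(s)$ for all $s$, then $E(y_0^\kappa d_0)<\infty$.*

*Proof.* (a) The product $M_{-1}\cdots M_{-t}$ has mean $(\alpha+\beta)^t$, and $y_{-t}$ has a fixed law. Iteration therefore gives $y_0=w\sum_{t\ge0}M_{-1}\cdots M_{-t}$. For $1\le k<\kappa$, apply Minkowski's inequality and Lemma 1, noting that $\varphi(k)<1$.

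(b) This is a standard comparison argument (Meyn and Tweedie, 2009, Chapter 14). We have $E_s(G_t\wedge R)\le G\wedge R-g\mathbf 1_{\{G\le R\}}+b$. Integrate against the stationary law and let $R\to\infty$.

(c) Apply (b) with $G=y^\kappa H$, $g=y^\kappa d$, and $b(s)=E_sD_\kappa(y_1)$, which is integrable by (a). ∎

Taking $H=1$ and $d=c\Delta$ in (c) gives $E(y_0^\kappa\Delta_0)<\infty$.

We use the following case of Goldie (1991, Theorem 2.3). Let $N>0$ be independent of $R\ge0$, with $EN^\kappa=1$, $EN^\kappa\log^+N<\infty$, and $\log N$ nonarithmetic. If
$$
\int_0^\infty|P(R>x)-P(NR>x)|\,x^{\kappa-1}dx<\infty,
$$
then $x^\kappa P(R>x)$ has a finite limit.

**Lemma 3.** *Let $H$ be a measurable function of the state with values in $[0,1]$.*

*(a) If $E(y_0^\kappa M_0^\kappa|H_1-H_0|)<\infty$, then $x^\kappa E(H_0\mathbf 1_{\{y_0>x\}})$ has a finite limit.*

*(b) With no further condition,*
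$$
\liminf_{k\uparrow\kappa}(\kappa-k)E(y_0^kH_0)\ge\mu^{-1}E\big[D_\kappa(y_0)\inf_tE_{s_0}(\Pi_t^\kappa H_t)\big].
$$

*Proof.* (a) We may assume $EH_0>0$. Apply Goldie's theorem to $(N_0,y_0)$ under the probability with density $H_0/EH_0$, which preserves their independence. By stationarity, the required integral is at most a constant times
$$
E(y_1^\kappa|H_1-H_0|)+E|y_1^\kappa-N_0^\kappa y_0^\kappa| .
$$
By Lemma 1, this is bounded by
$$
2ED_\kappa(y_0)+E(y_0^\kappa M_0^\kappa|H_1-H_0|)+CE(y_0^\kappa\Delta_0)<\infty .
$$

(b) For $1\le k<\kappa$, iteration of $y_1^k=M_0^ky_0^k+D_k(y_1)$ and stationarity give
$$
E(y_0^kH_0)=E\Big[D_k(y_0)\sum_{t\ge0}E_{s_0}(\Pi_t^kH_t)\Big],\tag{4}
$$
since the remainder after $t$ steps is at most $\varphi(k)^tEy_0^k$. Let $k=\kappa-\epsilon$ and $0<\delta<k_0-\kappa$. Hölder's inequality and $E_s\Pi_t^{\kappa+\delta}\le\varphi(\kappa+\delta)^t$ yield
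$$
E_s(\Pi_t^kH_t)\ge\{E_s(\Pi_t^\kappa H_t)\}^{1+\epsilon/\delta}\varphi(\kappa+\delta)^{-t\epsilon/\delta}.
$$
Sum the geometric series and apply Fatou's lemma as $\epsilon\downarrow0$. This gives the claim with $\delta/\log\varphi(\kappa+\delta)$ in place of $1/\mu$. Now let $\delta\downarrow0$. ∎

### S.2 Proof of Theorem 1

Part (i) was proved above.

(ii) We have
$$
y_{t+1}-\sigma_{t+1}^2=N_t(y_t-\sigma_t^2)+(M_t-N_t)y_t .
$$
By (2), part (i) and induction, $y_t-\sigma_t^2\in L^\kappa$. The claim follows from (2) and $(\sqrt{y_t}-\sigma_t)^2\le|y_t-\sigma_t^2|$.

(iii) Lemma 3(a) with $H=1$ shows that $x^\kappa P(y_0>x)$ has a finite limit $C'$. Integrating the tail gives $(\kappa-k)Ey_0^k\to\kappa C'$ as $k\uparrow\kappa$. Lemma 3(b) then gives $C'\ge C_*$.

Conversely, for every $J$,
$$
\sum_{t\ge0}E_s\Pi_t^k\le J+\frac{E_s\Pi_J^k}{1-\varphi(k)} .
$$
Since $1-\varphi(k)\sim\mu(\kappa-k)$, formula (4) and dominated convergence give $\kappa\mu C'\le E[D_\kappa(y_0)E_{s_0}\Pi_J^\kappa]$. Letting $J\to\infty$ proves $C'=C_*$.

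The function $x^\kappa P(y_0>x)$ is bounded, so conditioning on $\xi_0$ gives $x^\kappa P(y_0\xi_0^2>x)\to C_*E|\xi|^{2\kappa}$. The error in (ii) has tail $o(x^{-2\kappa})$, which proves the statement for $\|X_0\|$.

(iv) By the definition of $\widetilde P$, we have $h(s)=\widetilde E_s\prod_{t\ge0}r(s_t)$. Since $r\ge\beta^\kappa$ and $c\Delta\le1-r\le C\Delta$, the product is positive exactly when $\sum\Delta_t<\infty$. Finally, $D_\kappa>0$. ∎

### S.3 A Lyapunov function for diagonal models

Let $A_1,A_2$ be invertible and diagonal. Drop the time index $0$ from the state, and mark time $1$ by a superscript $+$. With $q_l=\|e_l'X_0\|^2/(y\bar U_{ll})$, we have
$$
S_{ll}^+=\Omega_{ll}+y\bar U_{ll}(a_l^2q_l+b_l^2\gamma),\qquad M_0=\beta+\alpha\sum_l\bar U_{ll}q_l .\tag{5}
$$
In particular, $\gamma^+\le C(1+\gamma)$.

Write $q_l=z_l'ZVZ'z_l$, where $z_l=\bar U^{1/2}e_l/\bar U_{ll}^{1/2}$ is a unit vector. Fix $i\ne j$ and put $\tau=S_{ij}/(S_{ii}S_{jj})^{1/2}$. By orthogonal invariance, when computing expectations we may take $z_i=e_1$, $z_j=\tau e_1+\sqrt{1-\tau^2}e_2$, and $V$ diagonal with its largest entry first. Then
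$$
q_i\ge\xi^2/n,\qquad q_j\ge\eta_\tau^2/n,\qquad \max_lq_l\le\|Z\|^2.\tag{6}
$$
If also $\bar U_{ii}\to1$ and $\lambda_{\max}(V)\to1$, then, pointwise in $Z$,
$$
q_i\to\xi^2,\qquad q_j-\eta_\tau^2\to0,\qquad M_0\to N.\tag{7}
$$
For $m=1$, only the statements about $q_i$ and $M_0$ are needed.

We also need a tail bound for $\gamma$. With $b_*=\max|b_l|<1$, the recursion gives $\operatorname{tr}S_0\le C\sum_{t\ge0}b_*^{2t}y_{-t}$. If this sum exceeds $z$, then $y_{-t}>(1-b_*)b_*^{-t}z$ for some $t$. By Theorem 1(iii), $P(\operatorname{tr}S_0>z)\le Cz^{-\kappa}$. Consequently,
$$
P(y_0>x,\ \gamma_0>R)\le C(Rx)^{-\kappa}.\tag{8}
$$

**Lemma 4.** *Under the conditions of Theorem 3(i), there are a continuous function $W\ge\Delta$ and constants $\epsilon_0>0$, $\lambda<1$ such that, whenever $W(s)\le\epsilon_0$,*
$$
E_s(M_0^\kappa W_1)\le\lambda W(s),\qquad
E_s\big[M_0^\kappa(\|\bar U_1-\bar U_0\|+\|V_1-V_0\|)\big]\le CW(s).\tag{9}
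$$

*Proof.* We construct the row part of $W$; the column part is identical. Let row $1$ be leading, write $(a,b)=(a_1,b_1)$, and put $I=\{j:(a_j,b_j)=(a,b)\}$. Below, $j$ ranges over $\{0,2,\dots,m\}$, where the extra index $0$ will account for the intercept.

*Step 1: negative mean growth.* Define
$$
R_0=N^{-1/2},\qquad R_j(\gamma,\tau)=\frac{a_j^2\eta_\tau^2+b_j^2\gamma}{a^2\xi^2+b^2\gamma}\quad(j\ge2),
$$
extended continuously to $\gamma\in[0,\infty]$. For $j\in I$ we allow only $\tau=0$.

A reflection shows that $(\xi,\eta_\tau)$ is exchangeable. Thus, for increasing $F$ with finite expectations,
$$
\widehat E\{F(\xi^2)-F(\eta_\tau^2)\}
=\tfrac12E\big[\{(\beta+\alpha\xi^2)^\kappa-(\beta+\alpha\eta_\tau^2)^\kappa\}\{F(\xi^2)-F(\eta_\tau^2)\}\big]\ge0 .
$$
The inequality is strict if $\tau=0$ and $F$ is strictly increasing.

Put $g_0=-\mu/2$, $g_j=g_{1j}(\cdot,0)$ for $j\in I$, and $g_j=g_{1j}(\cdot,1)$ for the remaining $j$. The preceding inequality and the definition of a leading row give
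$$
\widehat E\log R_j\le g_j(\gamma),\qquad\int g_j\,d\pi_1<0 .
$$
For $j\ge2$, $R_j$ lies between $b_j^2/b^2$ and $a_j^2\eta_\tau^2/(a^2\xi^2)$. Hence every $g_j$ is continuous on $[0,\infty]$ by dominated convergence.

*Step 2: uniform contraction.* Let $\Psi(\gamma)=(a^2\xi^2+b^2\gamma)/N$, with $\Psi(\infty)=\infty$, and let $\mathcal P$ be the corresponding Feller kernel under $\widehat E$. Its invariant laws on $[0,\infty]$ are the mixtures of $\pi_1$ and $\delta_\infty$. The function
$$
\ell(\gamma)=\widehat E\log\frac{1+\Psi(\gamma)}{1+\gamma}
$$
is continuous on $[0,\infty]$, with $\int\ell\,d\pi_1=0$ and $\ell(\infty)=\log b^2-\mu<0$. For large $K$, each $G_j=g_j+K\ell$ therefore has negative integral under every invariant law.

It follows that $J^{-1}\sum_{t<J}\mathcal P^tG_j<0$ everywhere for all large $J$. Otherwise, a limit point of the associated time averages would be an invariant law with $\int G_j\ge0$. Fix such a $J$, common to all $j$, and set
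$$
\psi_j=C+\frac1J\sum_{t=1}^{J-1}\sum_{l<t}\mathcal P^lG_j,\qquad \omega_j(\gamma)=(1+\gamma)^Ke^{\psi_j(\gamma)},
$$
with $C$ large enough that $\omega_j\ge1$. The weights $\omega_j$ coincide for $j\in I$. Since $G_j+\mathcal P\psi_j-\psi_j=J^{-1}\sum_{t<J}\mathcal P^tG_j$, the variables
$$
\Xi_j(\gamma,\tau)=R_j\,\omega_j(\Psi(\gamma))/\omega_j(\gamma)
$$
satisfy $\widehat E\log\Xi_j<0$.

These variables extend continuously to the compact range of $(\gamma,\tau)$. They are bounded by $C(1+\|Z\|^2/\xi^2)$, which has a finite moment of small positive order under $\widehat E$ by Hölder's inequality. At each point, therefore, $\widehat E\Xi_j^p<1$ for some small $p>0$. This persists nearby, and also for smaller $p$ by Jensen's inequality. Compactness gives a single $p\in(0,1/2]$, as small as we wish, with
$$
\max_{j,\gamma,\tau}\widehat E\,\Xi_j^p<1.\tag{10}
$$

*Step 3: definition of $W$.* Given $s$, rotate the coordinates in $I$ so that the $I\times I$ block of $S$ is diagonal, with largest entry $S_{11}$. This rotation preserves $A_1$, $A_2$, $\operatorname{tr}\Omega$ and the law of $Z$. It also makes $\tau=0$ for $j\in I$. Put
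$$
x_0=y^{-1/2},\qquad x_j=S_{jj}/S_{11}\ \ (j\ge2),\qquad W^{\rm row}=\sum_j\{x_j\omega_j(\gamma)\}^p,
$$
and let $W=W^{\rm row}+W^{\rm col}$. This function is continuous because eigenvalues are continuous. Moreover,
$$
1-\bar U_{11}\le\min\Big(1,\sum_{j\ge2}x_j\Big)\le W^{\rm row},
$$
and likewise for columns, so $\Delta\le W$.

Let $W^+$ be the same expression at time $1$, evaluated in the *old* coordinates. The largest eigenvalue of the new $I\times I$ block is at least $S_{11}^+$. By interlacing and concavity of $x^p$, the $p$th powers of its other eigenvalues sum to at most $\sum_{j\in I\setminus\{1\}}(S_{jj}^+)^p$. Hence $W_1\le W^+$.

*Step 4: the estimates.* Since $\omega_j\ge1$, the convergence $W(s)\to0$ forces $y\to\infty$, $\bar U_{11}\to1$, and $\lambda_{\max}(V)\to1$. For small $W(s)$, (5) gives
$$
x_0^+\le x_0M_0^{-1/2},\qquad
x_j^+\le x_j\,\frac{a_j^2q_j+b_j^2\gamma}{a^2q_1+b^2\gamma}+\frac{Cx_0^2}{q_1}\quad(j\ge2).
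$$
Denote the factor multiplying $x_j$ by $R_j^s$. Subadditivity of $x^p$, the bounds (6), and $\omega_j(\gamma^+)\le C\omega_0(\gamma)$ yield
$$
E_s(M_0^\kappa W^{{\rm row},+})\le\sum_j\{x_j\omega_j(\gamma)\}^p\,
E_s\Big[M_0^\kappa\Big\{R_j^s\frac{\omega_j(\gamma^+)}{\omega_j(\gamma)}\Big\}^p\Big]+Cx_0^pW^{\rm row}.
$$

Take any sequence of states with $W\to0$, and a subsequence along which $(\gamma,\tau)$ converges in its compact range. By (5) and (7), the integrand in square brackets tends to $N^\kappa\Xi_j^p$. This includes the case $\gamma\to\infty$, where $\gamma^+/\gamma\to b^2/N$. By (6), the integrand is dominated by $C(1+\|Z\|^2)^\kappa(1+\|Z\|^2/\xi^2)^p$, which is integrable for small $p$. Thus (10) gives $E_s(M_0^\kappa W^+)\le\lambda W(s)$ for small $W(s)$. This proves the first inequality in (9).

For the second, note that
$$
\|\bar U-e_1e_1'\|^2\le2(1-\bar U_{11})\le2\min\Big(1,\sum_{j\ge2}x_j\Big).
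$$
Since $p\le1/2$, we obtain $\|\bar U-e_1e_1'\|\le\sqrt2\,W^{\rm row}$. The same bound holds at time $1$ in the old coordinates, and for columns. The displacement in (9) is therefore at most $\sqrt2(W+W^+)$. ∎

### S.4 Proofs of Theorems 3(i) and 2

*Proof of Theorem 3(i).* Let $f$ be a Lipschitz function of $(\bar U,V)$ with values in $[0,1]$. By Lemmas 1 and 4, on $\{W\le\epsilon_0\}$ we have
$$
E_s[M_0^\kappa(f_1-LW_1)]\ge f-CW-L\lambda W\ge f-LW,
$$
provided that $L$ is large. Take also $L\ge1/\epsilon_0$. Then $H=\max(f-LW,0)$ vanishes outside $\{W\le\epsilon_0\}$, so $E_s(M_0^\kappa H_1)\ge H(s)$ for every $s$. Iteration gives
$$
\inf_tE_s(\Pi_t^\kappa f_t)\ge\max\{f(s)-LW(s),0\}.\tag{11}
$$

Let $u$ be a unit vector supported on $I$, and let $v$ be one supported on the corresponding set of columns. From any state, the observation $X_0=Ruv'$ with $R\to\infty$ gives $(\bar U_1,V_1)\to(uu',vv')$ and $\gamma_1\to a^2/\alpha$. The column analogue of $\gamma_1$ also stays bounded, so $W_1\to0$. Since $X_0$ has a positive conditional density, we conclude that
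$$
P(f_0-LW_0>0)>0\quad\text{whenever } f(uu',vv')>0.\tag{12}
$$
With $f=1$, (11) and (12) give $P\{h(s_0)>0\}>0$. Hence $C_*>0$. ∎

*Proof of Theorem 2.* Every row and column is leading, so $C_*>0$. Here $I$ contains all rows, and similarly for columns.

First, $W_0\to0$ in probability conditionally on $y_0>x$. Indeed, $\Delta_0\to0$ by Theorem 1(i), and the eigenvalue ratios $x_j$, $j\ge2$, are at most $m\Delta_0$. Also $x_0\to0$, and $\gamma_0$ is tight by (8). The same applies to columns.

Next, put $\chi=\max(1-LW,0)$ and $d(s)=E_s(M_0^\kappa\chi_1)-\chi(s)$. For large $L$, Lemmas 1 and 4 give $d\ge W$ on $\{LW<1\}$. Elsewhere, $d=E_s(M_0^\kappa\chi_1)\ge0$. Since
$$
E_s\{M_0^\kappa(1-\chi_1)\}\le1-\chi-d,
$$
Lemma 2(c) yields $E(y_0^\kappa d_0)<\infty$.

Let $H=f\chi$, with $f$ as above. We claim that $E_s(M_0^\kappa|H_1-H_0|)\le Cd(s)$. On $\{LW\ge1\}$, this follows from $H_0=0$ and $H_1\le\chi_1$. On $\{LW<1\}$, it follows from (9) and
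$$
|H_1-H_0|\le|f_1-f_0|+L(W_0+W_1).
$$
Lemma 3(a) now applies to $H$. Because $\chi_0\to1$ conditionally, $E(f_0\mid y_0>x)$ converges for every Lipschitz $f$.

By compactness, the conditional law of $(\bar U_0,V_0)$ converges to a law $\nu$, which is carried by pairs $(uu',vv')$. Replacing $x$ by $xz$ shows joint convergence with $y_0/x$, whose limit $Y$ is independent of this pair.

If $f(uu',vv')>0$ for some unit vectors $u,v$, then (11), (12) and Lemma 3(b) give
$$
\kappa C_*\nu(f)=\lim_{k\uparrow\kappa}(\kappa-k)E(y_0^kf_0)>0 .
$$
Thus $\nu$ has full support among rank-one pairs. Define $\Theta=\pm uv'$, with an independent symmetric sign.

The event $\{y_0>x\}$ implies $\{y_t>\beta^tx\}$, and the two have comparable probabilities. Hence $W_t\to0$ conditionally for each fixed $t$. By (9) and $M_t\ge\beta$, we get $u_tv_t'=\pm u_0v_0'+o_p(1)$. The sign is determined by $(s_0,s_t)$, so it can be absorbed into the symmetric innovation $\xi_t$. Theorem 1(ii) now gives part (i).

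For part (ii), the variable $(u_0'Bv_0)^2$ is bounded, so the joint convergence gives
$$
x^\kappa P\{y_0(u_0'Bv_0)^2>x\}\to C_*E|\operatorname{tr}(B'\Theta)|^{2\kappa}.
$$
Condition on $\xi_0$ and use Theorem 1(ii), as in Section S.2. The limit is positive because rank-one matrices span $\mathbb R^{m\times n}$. ∎

### S.5 Proof of Theorem 3(ii)

Suppose that $C_*>0$, so that $Ey_0^k\sim\kappa C_*/(\kappa-k)$ as $k\uparrow\kappa$. Consider the probabilities with densities $y_0^k/Ey_0^k$. Under them, $y_0\to\infty$ and $\Delta_0\to0$ in probability by Theorem 1. Integrating (8) shows that $\gamma_0$ is asymptotically tight. Along a subsequence, $(\gamma_0,\bar U_0)$ therefore has a limit law $\nu$ carried by pairs $(\gamma,uu')$.

For bounded continuous $F(\gamma,\bar U)$, stationarity gives
$$
E(y_0^kF_0)=E(y_0^kM_0^kF_1)+O(1).
$$
Divide by $Ey_0^k$ and use (3), together with uniform integrability of $M_0^k$. This shows that $\nu$ is invariant for the map $(\gamma,uu')\mapsto(\operatorname{tr}T/N,\,T/\operatorname{tr}T)$ under $\widehat E$.

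Consequently, $\gamma>0$ and $T$ has rank one almost surely. Thus $u$ is an eigenvector of $A_1^{-1}A_2$, and the distinctness of the $b_i/a_i$ forces $u=\pm e_i$. Each such direction is preserved by the map, so
$$
\nu=\sum_i\nu_i\,\pi_i\otimes\delta_{e_ie_i'}
$$
for a probability vector $(\nu_i)$.

Fix $j$ and let $f=\log\bar U_{jj}\le0$. Since $|f|\le\log\{\operatorname{tr}S/\lambda_{\min}(\Omega)\}$, it has moments of all orders. Stationarity, $E_sM_0^k\le1$, and Hölder's inequality give
$$
E[y_0^kM_0^k(f_1-f_0)]=E[y_0^k(1-E_{s_0}M_0^k)f_0]+E[D_k(y_0)|f_0|]\le C,\tag{13}
$$
uniformly in $1\le k<\kappa$. On the other hand, (5) gives
$$
f_1-f_0\ge\log\frac{a_j^2q_j+b_j^2\gamma}{\operatorname{tr}\Omega/y+\sum_l\bar U_{ll}(a_l^2q_l+b_l^2\gamma)}\ge\log\frac{c\,q_j}{1+\|Z\|^2}.
$$
By (6), the negative parts of $M_0^k(f_1-f_0)$ are uniformly integrable over all states and $1\le k\le\kappa$.

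Let $k\to\kappa$, $y\to\infty$, $\Delta\to0$, and let $(\gamma,\bar U)$ approach $(\gamma_*,e_ie_i')$. By (7), the lower limit of $E_s[M_0^k(f_1-f_0)]$ is at least $\min_\tau g_{ij}(\gamma_*,\tau)$ if $j\ne i$, and at least $0$ if $j=i$. Dividing (13) by $Ey_0^k$ and applying Fatou's lemma along a Skorokhod representation, we obtain
$$
\sum_i\nu_i\underline\lambda_{ij}\le0\quad\text{for every } j.
$$
Multiplying by $\theta_j$ and summing contradicts the hypothesis. ∎

### S.6 Proof of Theorem 4

We first show that, for every $R$,
$$
\sup_{s:\,\gamma\le R}E_s\Pi_4^\kappa<1.\tag{14}
$$
By Lemma 1 and $M_t\ge\beta$,
$$
1-E_s\Pi_4^\kappa=\sum_{t=0}^3E_s[\Pi_t^\kappa\{1-r(s_t)\}]\ge c\sum_{t=0}^3E_s\Delta_t .
$$
If (14) fails, there are initial states with $\gamma_0\le R$ along which $\Delta_0,\dots,\Delta_3\to0$ in probability. Since $m\ge2$, we have $\Delta_0\ge\lambda_{\min}(\Omega)/(Ry_0)$, so $y_0\to\infty$.

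Pass to a subsequence along which $(\gamma_0,\bar U_0)$ converges, and apply (3) three times. In the limit, every $\bar U_t=u_tu_t'$ with $t\le3$ has rank one, and $\gamma_1,\gamma_2>0$. A rank-one $T$ requires $u_{t+1}$ to be parallel to $A_1u_t$. When $\gamma_t>0$, it also requires $A_2u_t\in\operatorname{span}(A_1u_t)$. The case $t=1$ makes $u_2$ an eigenvector of $A_2A_1^{-1}$, and the case $t=2$ makes it an eigenvector of $A_1^{-1}A_2$. This contradiction proves (14).

Now let $Q=\sum_{t\ge0}(A_2')^tA_2^t$ and $F(s)=\operatorname{tr}(QS)\ge\operatorname{tr}S$. Since $A_2'QA_2=Q-I_m$, we have $F_1\le\vartheta F_0+Cy_1$ for some $\vartheta\in(0,1)$. Write $\|\cdot\|_{s,k}$ for the $L^k$ norm given $s_0=s$. Minkowski's inequality gives
$$
\|y_4\|_{s,\kappa}\le y\|\Pi_4\|_{s,\kappa}+C,\qquad \|F_4\|_{s,\kappa}\le\vartheta F+C_1y .
$$
Take $R=2C_1/(1-\vartheta)$. By (14), $\|\Pi_4\|_{s,\kappa}\le1-c$ on $\{\gamma\le R\}$. Put $\epsilon=c/(2C_1)$ and $G=y+\epsilon F$. Then
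$$
\|G_4\|_{s,\kappa}\le
\begin{cases}
(1-c/2)y+\epsilon\vartheta F+C,&\gamma\le R,\\
G-\epsilon(1-\vartheta)F/2+C,&\gamma>R.
\end{cases}
$$
In the second case, $y<F/R$, so $F\ge G/(\epsilon+1/R)$. Hence $\|G_4\|_{s,\kappa}\le\lambda G$ for some $\lambda<1$ whenever $G$ is large.

We also have $\|G_4\|_{s,k_0}\le CG$ for all $s$. Interpolating between these two norms gives $k>\kappa$ and $\lambda'<1$ such that $E_sG_4^k\le\lambda'G^k+C$ for all $s$. Lemma 2(b) yields $EG_0^k<\infty$. Since $\alpha\|X_0\|^2\le y_1\le G_1$, the theorem follows. ∎
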